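\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\tilde O}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\Explore}{\textnormal{\textsc{Explore}}}
\newcommand{\CS}{\textnormal{\textsc{CorrSamp}}}

\title{From Short to Long Horizons:\\ Tight Bounds for Horizon-Free Replicable Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopkins, Liu, Ye and Yoshida (2025) showed that an MDP with $S$ states, $A$ actions and a short horizon can be learned replicably in $\tO(S^2A)$ episodes. Without replicability, a long horizon is known to cost essentially nothing extra when the MDP is time-homogeneous and its total reward is at most one. Is this still true for a replicable learner?

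We show that it is not, and determine the cost up to logarithmic factors for long horizons and small error $\eps$. The number of episodes needed for $\rho$-replicable learning is $\tilde\Theta(S^2A^2/(\rho^2\eps^2))$, with only polylogarithmic dependence on the horizon. If the MDP also pays a known reward at its final state, the answer rises to $\tilde\Theta(S^3A^2/(\rho^2\eps^2))$. Without replicability, all of these problems take $\tilde\Theta(SA/\eps^2)$ episodes. The overhead of replicability is thus at most the size of a policy for short horizons, the size of a $Q$-table for long horizons, and the size of the whole model once there is a terminal reward. Our main tool is an entropy analogue of the law of total variance. It allows all Bellman backups at a state-action pair to be made replicable for roughly the price of one.
\end{abstract}

\section{Introduction}

A learning algorithm is \emph{replicable} if two executions, with independent data and a common random seed, are likely to return the same output \cite{ILPS22}. The first replicable algorithms for reinforcement learning (RL) appeared in \cite{EHKS23,KVYZ23}. Hopkins, Liu, Ye and Yoshida \cite{HLYY25} then gave an episodic algorithm that uses $\tO(S^2AH^{11}\rho^{-2}\eps^{-2})$ samples, where $H$ is the horizon, $\eps$ is the error, and $\rho$ is the probability that two runs disagree. For short horizons, replicability therefore costs a factor of at most about $S/\rho^2$.

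For long horizons, the right point of comparison is \emph{horizon-free} RL \cite{JA18,WDYK20,ZJD21}. There the dynamics and rewards do not change with time, and the reward of a whole episode is at most one. The main result of that theory is that
\begin{equation}\label{eq:mvp}
\tO\left(\frac{SA}{\eps^2}+\frac{S^2A}{\eps}\right)
\end{equation}
episodes suffice \cite{ZJD21}. For $\eps\le1/S$ this matches, up to logarithms, the cost of a contextual bandit, in which the agent makes one decision per episode. A replicable learner faces an additional difficulty. The best action still depends on how much time is left, so two runs have to agree on $SH$ decisions. This leads to the following question.

\begin{center}
\fbox{\emph{Is a long horizon still free when the learner has to be replicable?}}
\end{center}

We show that a long horizon has a polynomial cost, but that the cost saturates. Once $H$ is of order $A$, the overhead of replicability is $SA/\rho^2$, and longer horizons add only logarithmic factors. We also find that the answer depends on a modelling choice that does not affect \eqref{eq:mvp}. If the agent is paid according to the state in which the episode ends, the overhead becomes $S^2A/\rho^2$, even though that payment is known in advance.

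\subsection{Background}

A time-homogeneous MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, a horizon $H$ and a start state $x_\ini$. Playing the pair $e=(s,a)$ produces a next state drawn from $P_e$ and, independently, a reward drawn from a distribution $\mathbf r_e$ on $[0,1]$ with mean $r_e$. These distributions are unknown. After $H$ steps, the agent also receives $g(x_{H+1})$, where $x_{H+1}$ is the final state and $g:\cS\to[0,1]$ is a known \emph{terminal reward}. We assume that under every policy the total reward of an episode is at most $1$ almost surely. The case $g=0$ is the usual horizon-free model.

A policy is a map $\pi:[H]\times\cS\to\cA$. It is $\eps$-optimal if its expected total reward is within $\eps$ of the maximum.

\begin{definition}[Replicable Policy Estimation]
An $(\eps,\delta)$-PAC policy estimator interacts with the MDP for a bounded number of episodes and outputs a policy that is $\eps$-optimal with probability at least $1-\delta$. It is $\rho$-replicable if, on every MDP in the class, two runs with the same random seed and independent environment randomness output the same policy with probability at least $1-\rho$.
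\end{definition}

We measure complexity in episodes. Throughout, $\eps,\rho,\delta\in(0,1)$, and $\tO$ hides factors polynomial in $\log(SAH/(\eps\rho\delta))$.

\subsection{Our Results}

Our first result gives replicable algorithms with no polynomial dependence on the horizon.

\begin{theorem}[Horizon-Free Replicable RL]\label{thm:upper}
There is a $\rho$-replicable $(\eps,\delta)$-PAC policy estimator whose number of episodes is
\[
\tO\left(\frac{S^2A^2}{\rho^2\eps^2}+\frac{S^3A^2}{\rho^2\eps}\right)\ \text{ if } g=0,
\qquad\text{and}\qquad
\tO\left(\frac{S^3A^2}{\rho^2\eps^2}+\frac{S^4A^2}{\rho^2\eps}\right)\ \text{ for general } g.
\]
\end{theorem}

In each bound the first term dominates when $\eps\le1/S$, just as in \eqref{eq:mvp}. Both leading terms are necessary.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a constant $c>0$ such that the following holds for $S\ge16$, $A\ge2$, $\rho\le1/50$ and $\eps\le c/\max\{S,A^2\}$. Every $\rho$-replicable $(\eps,1/50)$-PAC policy estimator needs
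\begin{enumerate}
\item $\Omega\big(S^2A^2/(\rho^2\eps^2)\big)$ episodes if $H\ge4A$, even when $g=0$;
\item $\Omega\big(S^3A^2/(\rho^2\eps^2)\big)$ episodes if $H\ge SA$, for a suitable known $g$.
\end{enumerate}
\end{theorem}

The lower bounds allow arbitrary adaptive exploration, and all rewards in the hard instances are deterministic and known. Theorem~\ref{thm:general-lower} gives a version for larger $\eps$ and smaller $H$. The table summarizes the results for small $\eps$, omitting logarithms and the factors $\eps^{-2}$ and $\rho^{-2}$.

\begin{center}
\begin{tabular}{l|c|c|c}
 & Non-replicable & Replicable & Overhead\\\hline
Constant horizon \cite{HLYY25} & $SA$ & between $S^2$ and $S^2A$ & at most $S$\\
Long horizon, $g=0$ & $SA$ & $S^2A^2$ & $SA$\\
Long horizon, terminal reward & $SA$ & $S^3A^2$ & $S^2A$
\end{tabular}
\end{center}

Remark~\ref{rem:nonrep} justifies the non-replicable entry in the last row. To our knowledge, all earlier replicable algorithms for these classes are polynomial in $H$, and the best earlier lower bound specific to episodic replicability was the $\tilde\Omega(S^2\rho^{-2}\eps^{-2})$ of \cite{HLYY25}. Like the main algorithm of that paper, ours are not computationally efficient.

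\subsection{Our Techniques}

We design idealized algorithms that see exact expectations perturbed by Gaussian noise. A query $u$ answered with noise variance $\sigma^2$ has \emph{cost} $\Var(u)/\sigma^2$. By correlated sampling, an algorithm with cost $m$ at each of the $SA$ pairs can be simulated replicably from $O(SAm/\rho^2)$ samples per pair. Now $m$ samples estimate one expectation to accuracy about $\sqrt{\Var(u)/m}$, and a query of that accuracy costs $m$. To obtain overhead $SA$, we must therefore perform all $H$ backups at a pair for about the cost of one query.

\paragraph{Monotone Sequences.}
When $g=0$, the value $f_t$ of having $t$ steps left increases with $t$. Estimating all the means $P_ef_t$ then resembles estimating a cumulative distribution function, for which a binary tree of increments is the standard tool \cite{DNPR10,CSS11}. At cost $\tO(m)$, the tree gives error about $1/\sqrt m$ per backup. This loses a polynomial factor in $H$. Horizon-free analyses need error about $\sqrt{\Var_{P_e}(f_t)/m}$, so that the law of total variance controls the sum of the errors. That accuracy is too much to ask of the tree, since a monotone sequence can pass through many orthogonal patterns of small variance.

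\paragraph{A Law of Total Entropy.}
We replace the variance by the larger quantity
\[
\nu_e(t)=\sum_{\Delta}\frac2\Delta\Var_{P_e}\Big(\sqrt{f_t-f_{t-\Delta}}\Big),
\]
where $\Delta$ ranges from $1$ to $O(H)$. It measures how strongly one transition affects the value of extra time. We prove two facts about it. First, the tree achieves error $\tO(\sqrt{\nu_e(t)/m}+S/m)$ at total cost $\tO(m)$, for every monotone sequence. Second, the expected sum of $\nu$ along a trajectory is polylogarithmic. The second fact holds because $f_t-f_{t-\Delta}$ is a nonnegative difference of two bounded approximate supermartingales, so the potential $y\ln y$ can take the role that $y^2$ has in the law of total variance.

\paragraph{Ignorable Weightings.}
For exploration, \cite{HLYY25} repeat a non-replicable explorer and round its average output to a set of states that may be ignored. We follow this plan with a different object. A long episode can visit one pair $H$ times and another only once, so we give each pair a weight, and ignore the rest of a trajectory once its accumulated weight reaches one. The resulting loss is not linear in the weights, so rounding their averages does not control it. We round their quantiles.

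\subsection{Lower Bounds}

The hard instances use the remaining time to select which question the agent must answer. At a random moment, the agent reaches one of $\Theta(S)$ states and chooses among $\Theta(A)$ lotteries between a lump sum and an annuity. Each lottery is best during its own window of time, and comes in two versions that differ by a small unknown bias. A good policy thus determines the signs of $\Theta(SA)$ biases. With a terminal reward, we add cycles of length $\Theta(S)$ on which the shifts of $g$ are orthogonal. The remaining time, modulo the cycle length, now selects one of $\Theta(S)$ independent linear functionals of a transition distribution. This gives $\Theta(S^2A)$ biases.

\subsection{Further Related Work}

\paragraph{Replicability.}
In discounted MDPs with a generative model, \cite{KVYZ23} obtain $\tO(S^2A^2)$ samples, times a polynomial in the effective horizon. Later work treats linear function approximation \cite{Lin25} and list replicability \cite{List25}. Passing from close output distributions to replicability by correlated sampling is a standard step \cite{BGH23}. It is combined with Gaussian noise in \cite{KVYZ23} and used for general composition in \cite{BBE26}. Our Lemma~\ref{lem:sim} is a variance-sensitive form of this argument. Our lower bounds reduce from sign-one-way marginals, as do those of \cite{HLYY25}. The proof of Lemma~\ref{lem:sign} combines the view of replicability as a bound on boundary size \cite{ILPS22,HIK24} with the integration by parts used in fingerprinting \cite{BSU17}.

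\paragraph{Horizon-Free RL.}
The dependence on $H$ in \eqref{eq:mvp} can be removed entirely at the price of a larger lower-order term \cite{ZZFD26}. That work also exploits monotonicity of values in time, to control a union bound. The preprint \cite{Hard26} reports a separation from contextual bandits without replicability. By \eqref{eq:mvp}, any such separation in sample complexity is at most polylogarithmic when $\eps\le1/S$. Horizon-free reward-free exploration originates in \cite{ZDJ21}.

\paragraph{Variance Reduction.}
The closest relative of our tree is the non-replicable, low-memory value iteration of \cite{CLZ26}, which reuses estimates of dyadic differences in discounted MDPs. It keeps those differences small by limiting the speed of the updates. Finite-horizon values can jump in a single step, and our bound in terms of $\nu$ allows such jumps. For terminal rewards, we use the reference-value technique of \cite{SWW18} together with the usual law of total variance \cite{AMK13}.

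\subsection{Open Questions}

Our bounds match only for small $\eps$ and sufficiently long horizons. Can the second terms in Theorem~\ref{thm:upper} be reduced, and what is the correct dependence on $A$ when $A\gg\eps^{-1/2}$? Theorem~\ref{thm:lower} gives a dependence on $A$ of the kind asked about in \cite{HLYY25}, but it needs $H\ge4A$, so it does not settle their question for constant horizon.

\section{Preliminaries}

\paragraph{Markov Decision Processes.}
We write $Pu$ for the mean of a function $u$ under $P$. Values are indexed by the number of steps remaining, so $V_0^*=g$ and $V^*_{t+1}(s)=\max_a(r_{s,a}+P_{s,a}V_t^*)$. Let $\pi^*$ be a policy attaining these maxima. A trajectory has states $x_1,\dots,x_{H+1}$ and pairs $e_1,\dots,e_H$. We write $\E_i$ and $\Var_i$ for conditioning on $x_1,\dots,x_i$. Rewards are nonnegative and sum to at most one, so under every policy
\begin{equation}\label{eq:bounded}
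V^*_{H-i+1}(x_i)\le1\quad\text{almost surely.}
\end{equation}
We may assume that each pair holds an infinite i.i.d.\ list of transitions and rewards, and that its $k$th visit reads the $k$th entry. Put $\Lambda=\ln(4SAH/(\eps\rho))$ and $J=\lceil\log_2(2H)\rceil$.

\paragraph{Correlated Sampling.}
We use the following standard tool.

\begin{lemma}[{\cite[Lemma 7.5]{RY20}}]\label{lem:cs}
For each finite set there is a procedure $\CS$ with random seed $\xi$ such that, for all distributions $p,q$ on the set, $\CS(p;\xi)$ has law $p$ and $\Pr[\CS(p;\xi)\ne\CS(q;\xi)]\le2d_{\mathrm{TV}}(p,q)$.
\end{lemma}

\paragraph{Gaussian Queries.}
Let $\mu_1,\mu_2,\dots$ be finitely many unknown distributions. A \emph{Gaussian query algorithm} repeatedly chooses an index $k$, a bounded function $u$ and a number $\sigma>0$, as a function of its earlier answers. It receives $\mu_ku$ plus independent $N(0,\sigma^2)$ noise. After a bounded number of queries, it outputs an element of a fixed finite set. Its \emph{cost} $c_k$ at $\mu_k$ is the sum of $\Var_{\mu_k}(u)/\sigma^2$ over its queries to $\mu_k$.

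\begin{lemma}[Replicable Simulation]\label{lem:sim}
Let $n_k$ be positive integers, and suppose that a Gaussian query algorithm satisfies $\sum_kc_k/n_k\le\rho^2$ with probability at least $1-\rho$. Let $p$ be the law of its output. Given a seed $\xi$ and $n_k$ i.i.d.\ samples from each $\mu_k$, one can output $\CS(p;\xi)$ with probability at least $1-3\rho$.
\end{lemma}

\begin{proof}
Let $\hat p$ be the output law when each $\mu_k$ is replaced by its empirical distribution $\hat\mu_k$. We return $\CS(\hat p;\xi)$.

For the analysis, halt the algorithm just before any query that would make $\sum_kc_k/n_k$ exceed $\rho^2$, with costs computed from the true distributions. Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of the resulting transcript under the true and empirical distributions. By the chain rule,
\[
\mathrm{KL}(\mathbb P\,\|\,\hat{\mathbb P})=\E_{\mathbb P}\sum_{\text{queries }(k,u,\sigma)}\frac{(\hat\mu_ku-\mu_ku)^2}{2\sigma^2}.
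\]
The law $\mathbb P$ does not depend on the samples. Averaging over them therefore replaces each numerator by $\Var_{\mu_k}(u)/n_k$, and the result is at most $\rho^2/2$. The inequalities of Pinsker and Jensen give $\E\,d_{\mathrm{TV}}(\mathbb P,\hat{\mathbb P})\le\rho/2$. Early halting has probability at most $\rho$ under $\mathbb P$, so $\E\,d_{\mathrm{TV}}(p,\hat p)\le3\rho/2$. Now apply Lemma~\ref{lem:cs}.
\end{proof}

Each query algorithm below makes at most $\mathrm{poly}(SAH/(\eps\rho))$ queries. Fix $z=O(\sqrt\Lambda)$, $z\ge1$, so that with probability at least $1-\rho/2$ every noise term is at most $z\sigma$ in absolute value. On this event we say that the noise is \emph{typical}.

\begin{lemma}[Bracketing a Mean]\label{lem:bracket}
Let $u$ take values in $[0,1]$ and have mean $p$, and let $m\ge1$. Under typical noise, queries of total cost $O(z^2m\log(2m))$ yield numbers $0\le p^-\le p\le p^+$ with
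\[
p^-\ge p-4\sqrt{p/m}\qquad\text{and}\qquad 1/m\le p^+\le2p+8/m.
\]
\end{lemma}

\begin{proof}
For $k=0,1,\dots,\lfloor\log_2m\rfloor$, query $u$ with $\sigma_k=\sqrt{2^{-k}/m}/(2z)$, and stop if the answer is at least $2^{-k}$. The error of answer $k$ is at most $\frac12\sqrt{2^{-k}/m}\le2^{-k-1}$. Query $k$ is therefore made only if $\Var(u)\le p\le3\cdot2^{-k}$, and it costs at most $12z^2m$.

Let $\hat p$ be the last answer, clipped to $[0,1]$. If $\hat p\ge2^{-k}$, then $|\sqrt{\hat p}-\sqrt p|\le|\hat p-p|/\sqrt{\hat p}\le m^{-1/2}$. Otherwise $k=\lfloor\log_2m\rfloor$ and $|\hat p-p|\le1/m$, which gives the same bound. Take $p^\pm=\max\{0,\sqrt{\hat p}\pm m^{-1/2}\}^2$.
\end{proof}

Applying Lemma~\ref{lem:bracket} with parameter $m'$ to each entry of a distribution $P$ on $\cS$ gives weights $w$ with $P\le w\le2P+8/m'$. Define $\Var_w(u)=\min_c\sum_xw(x)(u(x)-c)^2$. This quantity is known to the algorithm, and for all $u:\cS\to[-1,1]$,
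\begin{equation}\label{eq:weights}
\Var_P(u)\le\Var_w(u)\le2\Var_P(u)+32S/m'.
\end{equation}

\section{Estimation along a Monotone Sequence}

Fix a distribution $P$ on $\cS$. Let $f_t:\cS\to[0,1]$ be pointwise nondecreasing in $t$, with $f_t=0$ for $t\le0$. For $G\ge0$, define
\begin{equation}\label{eq:nu}
\Phi(G)=\Var_P(\sqrt G)=PG-(P\sqrt G)^2,
\qquad\text{and let}\qquad
\nu(t)=\sum_{\Delta=1}^{2^{J+1}}\frac2\Delta\,\Phi(f_t-f_{t-\Delta}).
\end{equation}

\begin{theorem}[Monotone Estimation]\label{thm:tree}
Let $m\ge S$. There is a Gaussian query algorithm that receives $f_0,\dots,f_{H-1}$ one at a time, each possibly depending on its earlier answers, and responds to $f_t$ with a number $q_t$. Under typical noise, its total cost is $O(m\Lambda^2\log(2m))$, and for all $t$,
\[
0\le Pf_t-q_t\le O\Big(\Lambda^{3/2}\sqrt{\nu(t)/m}+\Lambda^2S/m\Big).
\]
\end{theorem}

Extend the sequence by $f_t=f_{H-1}$ for $t\ge H$. Consider the binary tree of dyadic intervals of $\{0,\dots,2^J-1\}$, and let $\hat I$ denote the parent of $I$. If $I$ has least element $l$, define
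\[
a_I=\frac1{|I|}\sum_{t=l-|I|+1}^{l}f_t .
\]
Then $a_{\{t\}}=f_t$, and $a_I=0$ at the root. If $t\in I\subseteq U$, monotonicity gives $a_U\le a_I\le f_t$.

The function $(P\sqrt G)^2=\sum_{x,y}P(x)P(y)\sqrt{G(x)G(y)}$ is concave in $G$, so $\Phi$ is convex. For $t\in I$, the function $f_t-a_I$ is the average of $f_t-f_{t-\Delta}$ over $|I|$ distinct values $0\le\Delta<2|I|$. Hence
\begin{equation}\label{eq:node}
\Phi(f_t-a_I)\le\nu(t)\qquad\text{for all }t\in I.
\end{equation}
The next lemma bounds the cost of the whole tree.

\begin{lemma}[Packing Inequality]\label{lem:packing}
For $0<\iota\le1$,
\[
\sum_I\ \max_{t\in I}\ \frac{\Var_P(f_t-a_I)}{\iota+\nu(t)}=O\big(J^2\log(2/\iota)\big).
\]
\end{lemma}

\begin{proof}
Write $[y]_\gamma=y\,\mathbf 1\{y>4\gamma\}$. This is nondecreasing and superadditive in $y\ge0$. We first claim that if $G\ge0$ and $PG\le\gamma$, then
\begin{equation}\label{eq:split}
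\Var_P(G)\le9\gamma\,\Phi(G)+P\big(G^2\mathbf 1\{G>4\gamma\}\big)
\qquad\text{and}\qquad
P[G]_\gamma\le4\Phi(G).
\end{equation}
Let $c=(P\sqrt G)^2\le\gamma$, so that $\Phi(G)=P(\sqrt G-\sqrt c)^2$. Where $G\le4\gamma$, we have $(G-c)^2\le9\gamma(\sqrt G-\sqrt c)^2$. Where $G>4\gamma$, we have $(G-c)^2\le G^2$ and $G\le4(\sqrt G-\sqrt c)^2$. Since $\Var_P(G)\le P(G-c)^2$, this proves \eqref{eq:split}.

Let $t_I$ attain the maximum for $I$. Put $G_I=f_{t_I}-a_I$ and $\gamma_I=P(f_{\max I}-a_I)$. If $I$ starts at $l$, then $\gamma_I\le P(f_{l+|I|}-f_{l-|I|})$, so the $\gamma_I$ on any one level sum to at most $2$. Let $\gamma^+_U=\gamma_{\hat U}$, with $\gamma_U^+=1$ at the root. Then $\sum_I\gamma_I$ and $\sum_U\gamma_U^+$ are both $O(J)$.

If $4\gamma_I<y\le1$, the largest interval $U\supseteq I$ with $4\gamma_U<y$ satisfies $y\le4\gamma_U^+$, and so $y^2\le4\gamma_U^+[y]_{\gamma_U}$. Together with \eqref{eq:node} and \eqref{eq:split}, this gives
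\begin{equation}\label{eq:charge}
\frac{\Var_P(G_I)}{\iota+\nu(t_I)}\le9\gamma_I+4\sum_{U\supseteq I}\gamma_U^+\,\frac{P[G_I]_{\gamma_U}}{\iota+\nu(t_I)}.
\end{equation}

Fix $U$, a level of the tree, and a parity. Let $I_1,I_2,\dots$ be the intervals inside $U$ on that level whose positions have that parity, listed from left to right. The averaging window of $I_{k+1}$ lies entirely after $I_k$, so $a_{I_{k+1}}\ge f_{t_{I_k}}$. Also $a_{I_1}\ge a_U$. Telescoping gives
\[
G_{I_1}+\dots+G_{I_k}\le f_{t_{I_k}}-a_U .
\]
Let $\Sigma_k=\sum_{j\le k}P[G_{I_j}]_{\gamma_U}$. By superadditivity, the second part of \eqref{eq:split}, and \eqref{eq:node},
\[
\Sigma_k\le P[f_{t_{I_k}}-a_U]_{\gamma_U}\le\min\{1,\,4\nu(t_{I_k})\}.
\]
It follows that
\[
\sum_k\frac{P[G_{I_k}]_{\gamma_U}}{\iota+\nu(t_{I_k})}\le4\sum_k\frac{\Sigma_k-\Sigma_{k-1}}{\iota+\Sigma_k}\le4\ln(1+1/\iota).
\]
For each $U$ there are at most $2(J+1)$ choices of level and parity. Summing \eqref{eq:charge} over $I$ and exchanging the two sums completes the proof.
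\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
First obtain weights $w$ satisfying \eqref{eq:weights} with $m'=m/S$. This costs $O(z^2m\log(2m))$. On receiving $f_t$, do the following.
\begin{enumerate}
\item Compute $\nu_w(t)$, defined as in \eqref{eq:nu} with $\Var_w$ in place of $\Var_P$. Let $\omega_t$ be the least number of the form $2^j/m$, $j\ge0$, that is at least $1/m+\nu_w(t)$.
\item For each non-root interval $I\ni t$, query $a_I-a_{\hat I}$ with $\sigma^2=\omega_t/m$. If $I$ was already queried with this $\sigma$, reuse the earlier answer.
\item Let $q_t$ be the sum of these $J$ answers, minus $Jz\sqrt{\omega_t/m}$.
\end{enumerate}
The queried functions depend only on $f_0,\dots,f_t$, and they sum to $f_t$. Under typical noise, therefore, $0\le Pf_t-q_t\le2Jz\sqrt{\omega_t/m}$. By \eqref{eq:weights},
\[
1/m+\nu(t)\le\omega_t\le4\nu(t)+O(JS^2/m),
\]
which gives the error bound.

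The noise variances used at one interval $I$ differ by powers of two. Its total cost is thus at most
\[
2m\max_{t\in I}\frac{\Var_P(a_I-a_{\hat I})}{1/m+\nu(t)}.
\]
For $t\in I$ we have $\Var_P(a_I-a_{\hat I})\le2\Var_P(f_t-a_I)+2\Var_P(f_t-a_{\hat I})$. Sum over $I$ and apply Lemma~\ref{lem:packing} with $\iota=1/m$.
\end{proof}

\section{Reinforcement Learning from an Ignorable Weighting}

We now plan, assuming that exploration has produced the following object. It is a weighted analogue of the ignorable state combinations of \cite{HLYY25}.

\begin{definition}[Ignorable Weighting]
For $\lambda:\cS\times\cA\to(0,1]$, let
\[
R_P^\pi(\lambda)=\E_P^\pi\min\Big\{1,\sum_{i=1}^H\lambda(e_i)\Big\}.
\]
We call $\lambda$ $\eta$-ignorable if $R_P^\pi(\lambda)\le\eta$ for every policy $\pi$. A pair $e$ is live if $\lambda(e)<1$.
\end{definition}

Set $\eta=\eps/4$ and $M=C\Lambda^5(S+1/\eps)$, where $C$ is a large constant. Let $\kappa=1$ if $g=0$, and $\kappa=S$ otherwise.

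\begin{theorem}[Planning]\label{thm:plan}
Let $\lambda$ be a given $\eta$-ignorable weighting with $\max_e\log(1/\lambda(e))=O(\Lambda)$, and put $m_e=M/\lambda(e)$. There is a Gaussian query algorithm that queries $P_e$ and $\mathbf r_e$ only for live $e$. With probability at least $1-\rho$, it outputs an $\eps$-optimal policy and has cost $\tO(\kappa m_e)$ at each of these distributions.
\end{theorem}

Throughout this section, trajectories follow $\pi^*$, and the answers to the queries are held fixed. Let $\tau$ be the first step $i$ with $\lambda(e_1)+\dots+\lambda(e_i)\ge1$, or $H+1$ if there is none. This is a stopping time, all pairs played before it are live, and
\begin{equation}\label{eq:tau}
\Pr[\tau\le H]\le\eta,\qquad
\E\sum_{i<\tau}\frac1{m_{e_i}}\le\frac\eta M,\qquad
\E\sum_{i<\tau}r_{e_i}\le1.
\end{equation}

\subsection{Pessimistic Backward Induction}

Both planners start by applying Lemma~\ref{lem:bracket} to each live reward distribution, which gives $r_e^-$ with $0\le r_e-r_e^-\le4\sqrt{r_e/m_e}$. They then construct functions $Q_t$ with values in $[0,1]$, set $f_0=g$ and $f_t(s)=\max_aQ_t(s,a)$, and output the policy that maximizes $Q_t$ when $t$ steps remain. For pairs that are not live, $Q_t=0$.

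\begin{lemma}\label{lem:pess}
Suppose that for $0\le t<H$ and some numbers $b_e(t)\ge0$,
\begin{align}
Q_{t+1}(e)&\le r_e+P_ef_t&&\text{for all }e,\label{eq:P1}\\
Q_{t+1}(e)&\ge\min\{1,r_e+P_ef_t\}-b_e(t)&&\text{for live }e.\label{eq:P2}
\end{align}
Let $B=\E\sum_{i<\tau}b_{e_i}(H-i)$. Then $f_t\le V_t^*$, the output is $(\eta+B)$-optimal, and
\[
\E\sum_{i<\tau}\Var_{P_{e_i}}(V^*_{H-i}-f_{H-i})\le\eta+2B.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:P1} and induction, $f_t$ is at most the value of the output policy with $t$ steps left, and hence at most $V_t^*$. Let $W_i=(V^*_{H-i+1}-f_{H-i+1})(x_i)$. By \eqref{eq:bounded}, we have $W_i\in[0,1]$ and $r_{e_i}+P_{e_i}f_{H-i}\le1$. So for $i<\tau$, \eqref{eq:P2} gives
\[
W_i\le\E_iW_{i+1}+b_{e_i}(H-i).
\]
Since $W_{H+1}=0$, we have $\E W_\tau\le\eta$, and summing gives $W_1\le\eta+B$. The same inequality gives $W_i^2-(\E_iW_{i+1})^2\le2b_{e_i}(H-i)$. Therefore
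\[
\E\sum_{i<\tau}\Var_i(W_{i+1})=\E W_\tau^2-W_1^2+\E\sum_{i<\tau}\big(W_i^2-(\E_iW_{i+1})^2\big)\le\eta+2B.\qedhere
\]
\end{proof}

\subsection{Planning without a Terminal Reward}

\begin{lemma}[Law of Total Entropy]\label{lem:entropy}
Let $Z_1,\dots,Z_{H+1}$ be an adapted process with values in $[0,1]$, and suppose that $\E\sum_{i<\tau}|Z_i-\E_iZ_{i+1}|\le D$. Then
\[
\E\sum_{i<\tau}\Var_i\big(\sqrt{Z_{i+1}}\big)\le2+2(2+\ln H)(1+D).
\]
\end{lemma}

\begin{proof}
A positive random variable $G$ satisfies $\Var(\sqrt G)\le\E[G\ln G]-\E G\ln\E G$. By homogeneity it suffices to check this when $\E G=1$. In that case Jensen's inequality gives
\[
\E[G\ln G]=-2\,\E[G\ln G^{-1/2}]\ge-2\ln\E\sqrt G\ge1-(\E\sqrt G)^2.
\]
The function $\psi(y)=(y+1/H)\ln(y+1/H)$ is $(2+\ln H)$-Lipschitz on $[0,1]$. Hence
\begin{align*}
\Var_i\big(\sqrt{Z_{i+1}+1/H}\big)&\le\E_i\psi(Z_{i+1})-\psi(\E_iZ_{i+1})\\
&\le\E_i\psi(Z_{i+1})-\psi(Z_i)+(2+\ln H)\,|Z_i-\E_iZ_{i+1}|.
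\end{align*}
The expected sum over $i<\tau$ is at most $(2+\ln H)(1+D)$, because the $\psi$ terms telescope. Finally, $0\le\sqrt{y+1/H}-\sqrt y\le H^{-1/2}$, so $\Var_i(\sqrt{Z_{i+1}})\le2\Var_i(\sqrt{Z_{i+1}+1/H})+2/H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plan} for $g=0$]
For each live pair $e$, run the algorithm of Theorem~\ref{thm:tree} on $P_e$ with parameter $m_e$. Let $q_{e,t}$ be its response to $f_t$. Starting from $Q_0=0$, set
\[
Q_{t+1}(e)=\max\big\{Q_t(e),\ \min\{1,\,r_e^-+q_{e,t}\}\big\}.
\]
The sequence $f_t$ is nondecreasing by construction. Assume that the noise is typical. Then the cost at $e$ is $\tO(m_e)$. Induction and monotonicity give \eqref{eq:P1}. Moreover, \eqref{eq:P2} holds with
\begin{equation}\label{eq:slack}
b_e(t)=O\Big(\sqrt{r_e/m_e}+\Lambda^{3/2}\sqrt{\nu_e(t)/m_e}+\Lambda^2S/m_e\Big),
\end{equation}
where $\nu_e$ is defined by \eqref{eq:nu} with $P=P_e$.

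Since $\nu_e(t)$ involves earlier members of the sequence, we bound the errors for all shifts of time together. Define
\[
\bar B=\max_{1\le k\le H}\ \E\sum_{i<\tau,\ i\le k}b_{e_i}(k-i).
\]
For any integer $k\le H$, let $X_i^k=f_{k-i+1}(x_i)$ and $d_i^k=X_i^k-\E_iX^k_{i+1}$. If $i>k$, then $d_i^k=0$. If $i\le k$ and $i<\tau$, then monotonicity and \eqref{eq:bounded} give $r_{e_i}+P_{e_i}f_{k-i}\le1$, so \eqref{eq:P2} implies $d_i^k\ge-b_{e_i}(k-i)$. Also $\E\sum_{i<\tau}d_i^k=X_1^k-\E X_\tau^k\le1$. Together these yield
\[
\E\sum_{i<\tau}|d_i^k|\le1+2\bar B.
\]
The process $Z=X^k-X^{k-\Delta}$ takes values in $[0,1]$ and satisfies the hypothesis of Lemma~\ref{lem:entropy} with $D=2+4\bar B$. Its conditional variances are
\[
\Var_i\big(\sqrt{Z_{i+1}}\big)=\Var_{P_{e_i}}\big(\sqrt{f_{k-i}-f_{k-i-\Delta}}\big).
\]
Apply the lemma and sum over $\Delta$ with weights $2/\Delta$. For every $k\le H$ we obtain
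\[
\E\sum_{i<\tau,\ i\le k}\nu_{e_i}(k-i)=O\big(\Lambda^2(1+\bar B)\big).
\]
Now \eqref{eq:slack}, \eqref{eq:tau} and the Cauchy--Schwarz inequality give
\[
\bar B\le O\Big(\Lambda^{5/2}\sqrt{(1+\bar B)\eta/M}+\Lambda^2S\eta/M\Big)\le\frac\eta4\sqrt{1+\bar B}+\frac\eta4
\]
when $C$ is large enough. Hence $\bar B\le\eta$, and the output is $2\eta$-optimal by Lemma~\ref{lem:pess}.
\end{proof}

\subsection{Planning with a Terminal Reward}

Here the values need not be monotone. We pay a factor of $S$ to query every entry of the model.

\begin{proof}[Proof of Theorem~\ref{thm:plan} for general $g$]
For each live $e$, obtain weights $w_e$ satisfying \eqref{eq:weights} with $m'=m_e$. Then perform $\lceil\log_3(1/\eta)\rceil$ rounds of backward induction, and output the policy from the last round. Within a round, let $f'_t$ denote the values from the previous round, with $f_t'=0$ in the first.

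At the start of a round, query the indicator of each state $x$ under $P_e$ with $\sigma^2=w_e(x)/m_e$. Each such query costs at most $m_e$, so the total cost is $\tO(Sm_e)$. Write the answer as $Y_e(x)=P_e(x)+\zeta_e(x)$. For a function $u$ with $w_e$-weighted mean $\bar u$, define
\[
\hat P_eu=\bar u+\sum_xY_e(x)\big(u(x)-\bar u\big).
\]
The error $\hat P_eu-P_eu=\sum_x\zeta_e(x)(u(x)-\bar u)$ is linear in $u$. Under typical noise, Cauchy--Schwarz bounds it by $z\sqrt{S\Var_{w_e}(u)/m_e}$ for every $u$. For $u=f'_t$, which is fixed before the round, it is Gaussian with variance $\Var_{w_e}(f_t')/m_e$. Enlarging $z$ by a constant factor, all of these Gaussians lie within $z$ standard deviations with probability at least $1-\rho/2$. Then
\[
|\hat P_ef_t-P_ef_t|\le p_e(t):=z\sqrt{\Var_{w_e}(f'_t)/m_e}+z\sqrt{S\Var_{w_e}(f_t-f'_t)/m_e}.
\]
Let $Q_{t+1}(e)$ be $r_e^-+\hat P_ef_t-p_e(t)$, clipped to $[0,1]$. Then \eqref{eq:P1} holds, and by \eqref{eq:weights} so does \eqref{eq:P2}, with
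\[
b_e(t)=O(z)\left(\sqrt{\frac{r_e+\Var_{P_e}(f'_t)+S\Var_{P_e}(f_t-f'_t)}{m_e}}+\frac S{m_e}\right).
\]

The process $\sum_{j<i}r_{e_j}+V^*_{H-i+1}(x_i)$ is a martingale with values in $[0,1]$. Hence $\E\sum_i\Var_{P_{e_i}}(V^*_{H-i})\le1$. Let $B_j$ be the quantity $B$ of Lemma~\ref{lem:pess} in round $j$, and put $v_j=\eta+2B_j$ and $v_0=1$. In round $j$, the expected total variances of $V^*-f$ and $V^*-f'$ before time $\tau$ are at most $v_j$ and $v_{j-1}$. Those of $f'$ and $f-f'$ are therefore at most $2+2v_{j-1}$ and $2(v_j+v_{j-1})$. By \eqref{eq:tau}, Cauchy--Schwarz and the AM--GM inequality,
\[
B_j\le O(z)\left(\sqrt{\frac\eta M}+\sqrt{\frac{S\eta\,(v_j+v_{j-1})}M}+\frac{S\eta}M\right)\le\frac\eta4+\frac{v_j+v_{j-1}}8 .
\]
This rearranges to $v_j\le2\eta+v_{j-1}/3$, so $v_j\le3\eta+3^{-j}$. In the last round $\eta+B_j\le v_j\le4\eta=\eps$, and Lemma~\ref{lem:pess} finishes the proof.
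\end{proof}

\section{Replicable Horizon-Free Exploration}

It remains to find an ignorable weighting whose live pairs are easy to sample.

\begin{proposition}[Exploration]\label{prop:explore}
There is a procedure $\Explore$ that uses $T=\tO(S^2A/\eta)$ episodes, and a Gaussian query algorithm of cost $\tO(SA)$ that queries the output law of $\Explore$. The query algorithm returns a weighting $\lambda\ge1/(4TH)$. With probability at least $1-\rho$,
\begin{enumerate}
\item $\lambda$ is $\eta$-ignorable, and
\item for each live $e$, a fresh run of $\Explore$ visits $e$ at least $S/\lambda(e)$ times with probability at least $1/4$.
\end{enumerate}
\end{proposition}

\subsection{Non-replicable Exploration}

Let $\hel(p,q)=1-\sum\sqrt{pq}=\frac12\sum(\sqrt p-\sqrt q)^2$. The next lemma is a truncated form of the subadditivity of squared Hellinger distance \cite{Jay09,FKQR21}. We include a proof.

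\begin{lemma}[Change of Model]\label{lem:change}
Suppose that $\hel(P_e,P'_e)\le\lambda(e)$ for all $e$. For every policy $\pi$ and every function $F$ from trajectories to $[0,1]$,
\[
\E_{P'}^\pi F\le2\,\E_P^\pi F+36R_P^\pi(\lambda).
\]
In particular, $R_P^\pi(\lambda)$ and $R_{P'}^\pi(\lambda)$ are within a factor of $38$ of each other.
\end{lemma}

\begin{proof}
Let $h_e=\hel(P_e,P_e')$. Stop the trajectory just before the first transition that would make the sum of the $h_{e_i}$ exceed $1/2$. Let $p$ and $q$ be the laws of the stopped path under $P$ and $P'$. Over the transitions actually made, put $Y=\sum h_{e_i}\le1/2$ and $Z=\prod(1-h_{e_i})\ge1-Y$.

The function $\sqrt{pq}/Z$ is the law of the stopped path under the kernels $\sqrt{P_eP_e'}/(1-h_e)$, so it sums to one. With $y=\E_pY$, we get
\[
\hel(p,q)=\sum\sqrt{pq}\,(1/Z-1)\le2\sum\sqrt{pq}\,Y=2y+2\sum\sqrt p\,Y(\sqrt q-\sqrt p)\le2y+2\sqrt{y\,\hel(p,q)}.
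\]
The last step uses Cauchy--Schwarz and $Y^2\le Y/2$. It follows that $\hel(p,q)\le8y\le8R_P^\pi(\lambda)$.

Extend $F$ by the value $1$ to paths that stop early. Under $p$, these paths have probability at most $2R_P^\pi(\lambda)$. Since $q\le2p+2(\sqrt q-\sqrt p)^2$, we conclude that $\E_{P'}^\pi F\le2\E_P^\pi F+4R_P^\pi(\lambda)+4\hel(p,q)$.
\end{proof}

Let $\beta=C'S\ln(2SAHT)$ for a large constant $C'$. The procedure $\Explore$ works as follows. Before episode $k$, let $n_k(e)$ count the visits to $e$ so far, and let $\hat P^k$ be the empirical kernel, defined arbitrarily at unvisited pairs. Set
\[
\lambda_k(e)=\min\{1,\beta/n_k(e)\},
\]
with $\lambda_k(e)=1$ if $n_k(e)=0$. Play a policy $\pi_k$ that maximizes $R^\pi_{\hat P^k}(\lambda_k)$, breaking ties in a fixed way. After $T$ episodes, output $\hat\lambda=\lambda_{T+1}$.

\begin{lemma}\label{lem:explore}
For some $T=\tO(S^2A/\eta)$, we have $\E\max_\pi R_P^\pi(\hat\lambda)\le\eta/8$.
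\end{lemma}

\begin{proof}
By the method of types, the empirical distribution $\hat p$ of $n$ samples from $p$ satisfies $\Pr[\mathrm{KL}(\hat p\|p)>\beta/n]\le(n+1)^S\exp(-\beta)$. Also $\hel\le\mathrm{KL}$. Take a union bound over all pairs and all $n\le TH$. With probability at least $1-1/T$, we have $\hel(P_e,\hat P_e^k)\le\lambda_k(e)$ for all $e$ and $k$. On this event, $\hat\lambda\le\lambda_k$ and two applications of Lemma~\ref{lem:change} give
\[
\max_\pi R_P^\pi(\hat\lambda)\le38R_{\hat P^k}^{\pi_k}(\lambda_k)\le38^2R_P^{\pi_k}(\lambda_k)\qquad\text{for every }k.
\]
Let $N_k(e)=n_{k+1}(e)-n_k(e)$. Given the past, $R_P^{\pi_k}(\lambda_k)$ is the expectation of
\[
\min\Big\{1,\sum_eN_k(e)\lambda_k(e)\Big\}\le2\beta\sum_e\min\Big\{1,\frac{N_k(e)}{1+n_k(e)}\Big\}\le3\beta\sum_e\ln\frac{1+n_{k+1}(e)}{1+n_k(e)}.
\]
The right side telescopes over $k$. Averaging over the $T$ episodes gives
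\[
\E\max_\pi R_P^\pi(\hat\lambda)\le\frac{1+3\cdot38^2\,\beta SA\ln(1+TH)}T.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:explore}: Rounding Quantiles}

Let $k_0=\lceil\log_2(TH)\rceil+1$. For each pair $e$ and each $1\le k\le k_0$, query
\[
F_{e,k}=\Pr[\hat\lambda(e)\le2^{-k}]
\]
with $\sigma=1/(4z)$. The total cost is $\tO(SA)$. Let $k(e)$ be the least $k\ge0$ for which the answer for $F_{e,k+1}$ is below $1/2$, or $k_0$ if there is none. Output $\lambda(e)=2^{-k(e)}$.

Under typical noise, every answer has error at most $1/4$. Since $F_{e,k_0}=0$, a suitable $k$ exists. We obtain
\[
\Pr[\hat\lambda(e)>\lambda(e)/2]\ge\tfrac14\ \text{ for all }e,
\qquad
\Pr[\hat\lambda(e)\le\lambda(e)]\ge\tfrac14\ \text{ for live }e.
\]
If $\hat\lambda(e)\le\lambda(e)<1$, then $e$ was visited at least $\beta/\lambda(e)\ge S/\lambda(e)$ times. This proves the second claim.

For the first claim, fix any trajectory. Let $Y=\sum_i\lambda(e_i)$, and let $Y'$ be the part of this sum over steps with $\hat\lambda(e_i)>\lambda(e_i)/2$. Then $0\le Y'\le Y$ and $\E Y'\ge Y/4$, where the expectation is over $\hat\lambda$. By concavity,
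\[
\E\min\Big\{1,\sum_i\hat\lambda(e_i)\Big\}\ge\E\min\{1,Y'/2\}\ge\E\Big[\frac{Y'}{2Y}\Big]\min\{1,Y\}\ge\frac18\min\{1,Y\}.
\]
Averaging over the trajectory of any policy $\pi$ gives $R_P^\pi(\lambda)\le8\,\E R_P^\pi(\hat\lambda)$, which is at most $\eta$ by Lemma~\ref{lem:explore}. \qed

\section{Proof of Theorem~\ref{thm:upper}: The Episodic Algorithm}

The algorithm has two stages, which use independent shared seeds $\xi_1$ and $\xi_2$.

\paragraph{Exploration.}
Run $\Explore$ independently $\tO(SA/\rho^2)$ times, and apply Lemma~\ref{lem:sim} to the query algorithm of Proposition~\ref{prop:explore}. Except with probability $3\rho$, the result $\lambda$ equals a weighting $\lambda^\circ$ that depends only on $\xi_1$ and the MDP. Except with probability $\rho$, this weighting has both properties in the proposition. Condition on these events.

\paragraph{Planning.}
Let $c_e=\tO(\kappa M/\lambda(e))$ be the cost bound in Theorem~\ref{thm:plan}, and put $n_e=\lceil2SAc_e/\rho^2\rceil$. Run $\Explore$ another $N=\tO(\kappa AM/\rho^2)$ times, using fresh lists of transitions and rewards. By a Chernoff bound and a union bound, except with probability $\rho$, every live pair is visited at least $NS/(8\lambda(e))\ge n_e$ times. If this fails, output a fixed policy. Otherwise, apply Lemma~\ref{lem:sim} to the planner, using the first $n_e$ entries of the list of each live pair.

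Unconditionally, these entries are i.i.d. Lemma~\ref{lem:sim} therefore applies to the procedure that reads them directly, and our algorithm differs from that procedure only when collection fails. Except with probability $4\rho$, the output is thus a policy $\pi^\circ$ that depends only on the seeds and the MDP. Given $\lambda^\circ$, this policy has the output law of the planner.

\paragraph{Guarantees.}
In total, a run differs from $\pi^\circ$ with probability at most $8\rho$. The algorithm is therefore $16\rho$-replicable, and its output is $\eps$-optimal with probability at least $1-9\rho$. The number of episodes is
\[
\tO\left(\frac{(SA+\kappa AM)\,T}{\rho^2}\right)=\tO\left(\frac{\kappa SA}{\rho^2}\Big(\frac{SA}{\eps^2}+\frac{S^2A}\eps\Big)\right).
\]

\paragraph{Boosting the Success Probability.}
We use \cite[Theorem 3.3]{HLYY25}. It states that for $\delta\le\rho\le1/2$, a $\rho$-replicable algorithm finds an $\eps$-optimal arm among $k$ arms with rewards in $[0,1]$, with probability at least $1-\delta$, using $O(k\rho^{-2}\eps^{-2}\log^3(k/\delta))$ pulls.

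Run $k=\lceil\log_2(2/\delta)\rceil$ independent copies of our algorithm with parameters $\eps/2$ and $\rho/(32k)$. The resulting list of policies is $(\rho/2)$-replicable, and it contains an $(\eps/2)$-optimal policy with probability at least $1-\delta/2$. Treat each policy as an arm and each episode as a pull. Select an arm with error $\eps/2$, replicability $\rho/2$ and failure probability $\min\{\delta,\rho\}/2$. This proves Theorem~\ref{thm:upper}. \qed

\begin{remark}\label{rem:nonrep}
\normalfont
Without replicability, the same method attains \eqref{eq:mvp} for general $g$. In Proposition~\ref{prop:explore}, use empirical frequencies from $O(\Lambda)$ runs in place of the queries. In the planner, use $O(\Lambda m_e)$ fresh samples for the estimates $\hat p$ of Lemma~\ref{lem:bracket}, and again for $Y_e$ in each round. Bernstein's inequality gives all the error bounds used there, once $1/m_e$ is added to $p_e(t)$. Only $\tO(M/S)$ runs of $\Explore$ are then needed.
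\end{remark}

\section{Lower Bounds for Long Horizons}

We prove both parts of Theorem~\ref{thm:lower} with one construction.

\begin{theorem}\label{thm:general-lower}
Let $\alpha=1000\eps$ and $\rho\le1/50$. Let $K$ and $L$ be positive integers, with $L$ odd, such that
\[
K\le A/2,\qquad L\le S/16,\qquad 8KL\le H,\qquad 2\alpha\max\{K^2,L\}\le1.
\]
For a suitable known $g$, every $\rho$-replicable $(\eps,1/50)$-PAC policy estimator needs $\Omega(S^2K^2L/(\rho^2\eps^2))$ episodes. If $L=1$, one may take $g=0$.
\end{theorem}

Theorem~\ref{thm:lower} follows by taking $K=\lfloor A/2\rfloor$, with either $L=1$ or $L$ the largest odd integer that is at most $S/16$.

\subsection{Estimating Signs under Adaptive Sampling}

Consider a family of MDPs indexed by $\theta\in[-1,1]^d$, with fixed deterministic rewards. Suppose that the transition probabilities are affine in $\theta$ and have supports independent of $\theta$. We say that the family has \emph{information at most $I$} if every episode contains at most one transition whose law depends on $\theta$, and
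\[
\sum_{x:P_e(x)>0}\frac{(\partial_yP_e(x))^2}{P_e(x)}\le I
\]
for all $e$, all $\theta$, and all directions $y\in[-1,1]^d$.

\begin{lemma}\label{lem:sign}
Suppose that a family has information at most $I$. Suppose also that each policy $\pi$ determines a vector $v(\pi)\in[-1,1]^d$, with
\[
\langle\theta,v(\pi)\rangle\ge\|\theta\|_1-d/10
\]
whenever $\pi$ is $\eps$-optimal for $\theta$. If $\rho\le1/50$, every $\rho$-replicable $(\eps,1/50)$-PAC policy estimator needs $n\ge d^2/(96^2\rho^2I)$ episodes.
\end{lemma}

\begin{proof}
Fix the seed $\xi$, and let $p_\pi(\theta)$ be the probability that the output is $\pi$. This is a polynomial in $\theta$. The derivative of the log-likelihood of the transcript in a direction $y\in[-1,1]^d$ is a sum of martingale differences. There is at most one for each episode, and each has conditional variance at most $I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:score}
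|\partial_yp_\pi(\theta)|\le\sqrt{nI}.
\end{equation}
Let $\phi:[0,1]\to[0,1]$ be continuously differentiable, equal to $0$ on $[0,\frac12]$ and to $1$ on $[\frac34,1]$, with $|\phi'|\le6$. Define
\[
F(\theta)=\sum_\pi\phi(p_\pi(\theta))\,v(\pi).
\]
At most one policy has $p_\pi>1/2$, so $F(\theta)\in[-1,1]^d$. We take $\theta$ uniform on the cube and bound $\E_{\theta,\xi}\langle\theta,F(\theta)\rangle$ from both sides.

If no policy has $p_\pi\ge3/4$, two runs disagree with probability at least $1/4$. By replicability, this case has probability at most $4\rho$. The probability that some policy has $p_\pi\ge3/4$ but is not $\eps$-optimal is at most $\frac43\cdot\frac1{50}$. Outside these two events, $\langle\theta,F\rangle\ge\|\theta\|_1-d/10$. In all cases, $\langle\theta,F\rangle\ge\|\theta\|_1-2d$. Hence
\[
\E\langle\theta,F\rangle\ge\frac d2-\frac d{10}-2d\Big(4\rho+\frac4{150}\Big)\ge\frac d6.
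\]

In the other direction, integration by parts in each coordinate gives
\[
\E\langle\theta,F\rangle=\E\sum_{i}\frac{1-\theta_i^2}2\,\partial_iF_i
=\E\sum_\pi\phi'(p_\pi)\sum_i\frac{1-\theta_i^2}2\,v_i(\pi)\,\partial_ip_\pi .
\]
By \eqref{eq:score}, the inner sum is at most $\sqrt{nI}$ in absolute value. The factor $\phi'(p_\pi)$ is nonzero for at most one $\pi$, and only if $p_\pi\in(\frac12,\frac34)$. In that case, two runs disagree with probability at least $2p_\pi(1-p_\pi)\ge3/8$, so the case has probability at most $8\rho/3$. Thus $d/6\le16\rho\sqrt{nI}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general-lower}: The Hard Instances}

\paragraph{States and Rewards.}
There are $S_0=\lfloor S/2\rfloor$ \emph{decision states}, and actions matter only there. At each step, the start state moves to a uniformly random decision state with probability $1/H$, and otherwise stays put. A \emph{sink} is absorbing and pays nothing. An \emph{annuity} is absorbing and pays $1/H$ per step. A \emph{lump sum} state pays $1$ and moves to the sink.

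There are also $4L$ \emph{cycle states} $x=(k,\omega)$, where $k\in\mathbb Z_L$ and $\omega\in\{\pm1,\pm\mathrm i\}$. The state $(k,\omega)$ moves to $(k+1,\omega)$. For $\ell\in\mathbb Z_L$, define
\[
\varphi_\ell(k,\omega)=\operatorname{Re}\Big(\omega\exp\big(2\pi\mathrm i(k+\ell)^2/L\big)\Big).
\]
Summing over $\omega$ shows that $\sum_x\varphi_\ell(x)=0$. Since $L$ is odd,
\begin{equation}\label{eq:orth}
\sum_x\varphi_\ell(x)\varphi_{\ell'}(x)=2\operatorname{Re}\sum_k\exp\Big(\frac{2\pi\mathrm i\,(2k(\ell-\ell')+\ell^2-\ell'^2)}L\Big)=2L\cdot\mathbf 1\{\ell=\ell'\}.
\end{equation}
Let $g=(1+\varphi_0)/2$ on cycle states. All other rewards are zero. Entering a cycle state $x$ with $t$ steps left then earns $(1+\varphi_{t\bmod L}(x))/2$. When $L=1$, we instead take $g=0$, and let each cycle state pay this amount once and move to the sink.

The total reward is always at most $1$, and we have used $S_0+4+4L\le S$ states. Any remaining states are unreachable.

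\paragraph{Actions.}
Let $d=S_0KL$. Index $\theta\in[-1,1]^d$ by triples $(s,j,\ell)$, where $s$ is a decision state, $j\in[K]$ and $\ell\in\mathbb Z_L$. Put $u_j=(j-\frac12)/K$. The actions are the pairs $(j,b)\in[K]\times\{\pm1\}$, duplicated as needed to give $A$ actions. At a decision state $s$, the action $(j,b)$ leads to
\begin{itemize}
\item each cycle state $x$ with probability $\frac1{8L}\big(1+b\alpha\sum_\ell\theta_{s,j,\ell}\,\varphi_\ell(x)\big)$;
\item the annuity with probability $u_j/4$, and the lump sum with probability $(1-u_j^2)/8$;
\item the sink with the remaining probability.
\end{itemize}
The cycle states have total probability $1/2$. Since $\alpha L\le1/2$, each has probability at least $1/(16L)$. Only one decision is made per episode. By \eqref{eq:orth}, the family therefore has information at most
\[
I=16L\cdot\frac{\alpha^2}{64L^2}\cdot2L^2=\frac{\alpha^2L}2.
\]

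\paragraph{Decoding a Policy.}
Suppose that $t\ge1$ steps remain after the decision, and put $u=t/H$. By \eqref{eq:orth}, the expected reward of the action $(j,b)$ at $s$ is
\[
\frac14+\frac{1+u^2-(u-u_j)^2}8+\frac\alpha8\,b\,\theta_{s,j,t\bmod L}.
\]
Let $W_{j,\ell}$ be the set of integers $t\equiv\ell\pmod L$ with $|t/H-u_j|\le1/(4K)$. These sets are disjoint. Since $H\ge8KL$, each lies in $[1,H-2]$ and has at least $H/(4KL)$ elements.

Fix a policy $\pi$ and a time $t\in W_{j,\ell}$. Let $b_{s,t}=b$ if $\pi$ plays $(j,b)$ at $s$ at that time, and let $b_{s,t}=0$ if it plays an index $j'\ne j$. We claim that the chosen action falls short of the best one by at least
\begin{equation}\label{eq:gap}
\frac\alpha8\big(|\theta_{s,j,\ell}|-b_{s,t}\theta_{s,j,\ell}\big)\ge0.
\end{equation}
This is immediate if the index is $j$. An index $j'\ne j$ has $|u-u_{j'}|\ge3/(4K)$, so it loses at least $1/(16K^2)\ge\alpha/8$ in the quadratic term. Its own bias recovers at most $\alpha/8$, which proves the claim.

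Let $v_{s,j,\ell}(\pi)$ be the average of $b_{s,t}$ over $t\in W_{j,\ell}$. Each pair $(s,t)$ with $1\le t\le H-2$ occurs with probability at least $(1-1/H)^{H-1}/(S_0H)\ge1/(3S_0H)$. Summing \eqref{eq:gap}, the suboptimality of $\pi$ is at least
\[
\frac1{3S_0H}\cdot\frac H{4KL}\cdot\frac\alpha8\big(\|\theta\|_1-\langle\theta,v(\pi)\rangle\big)=\frac\alpha{96d}\big(\|\theta\|_1-\langle\theta,v(\pi)\rangle\big).
\]
Since $\alpha=1000\eps$, every $\eps$-optimal policy satisfies $\langle\theta,v(\pi)\rangle\ge\|\theta\|_1-d/10$. Lemma~\ref{lem:sign} now gives
\[
n\ge\frac{2(S_0KL)^2}{96^2\rho^2\alpha^2L}=\Omega\left(\frac{S^2K^2L}{\rho^2\eps^2}\right),
\]
which proves Theorem~\ref{thm:general-lower}. \qed

\end{document}
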